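# A Short Proof that Thompson Sampling Has $\tilde O(\sqrt T)$ Regret in Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson Sampling (TS) controls an unknown linear-quadratic regulator (LQR) by drawing a random model and applying the controller that is optimal for it. Kargin et al. (2022) gave an $\tilde O(\sqrt T)$ frequentist regret bound for one such algorithm, TSAC, on multidimensional stabilizable systems with no initial stabilizing controller. Their proof rests on a lower bound on the probability of an optimistic sample. We give a short, self-contained proof for the same algorithm that does not use optimism. Its main step shows that the confidence width of the optimal controller is at most a polynomial factor times the expected width of the sampled controller. The proof also strengthens the theorem: the regret is polynomial in the dimensions and a logarithmic exploration phase suffices, even when the optimal closed-loop matrix is singular. We make explicit a condition on the rejection sampler that the original statement omits, and show that the theorem is false without some such condition.

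## 1 Introduction

Adaptive control of LQRs is a basic test problem for learning with continuous states and actions. An agent controls a linear system with unknown dynamics for $T$ steps. Its *regret* is the cost it pays beyond that of the optimal controller. The best possible rate is $\sqrt T$ up to logarithmic factors (Simchowitz and Foster, 2020). It is attained by optimistic methods (Abbasi-Yadkori and Szepesvári, 2011; Cohen et al., 2019; Lale et al., 2022) and by certainty equivalence with injected noise (Mania et al., 2019).

**Thompson Sampling and its guarantees:** TS needs only a sampler and a Riccati solver, but its frequentist analysis has been difficult. For scalar systems, Abeille and Lazaric (2017, 2018) obtained first $\tilde O(T^{2/3})$ and then $\tilde O(\sqrt T)$ regret. Kargin et al. (2022) treated all dimensions. Theirs remains the reference analysis (see Bartos et al., 2026), and we know of no other proof of their theorem.

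**Analysis through optimism and its challenges:** These proofs measure regret with the value function of the sampled model. They must then show that the sample often has a lower optimal cost than the true system. They must also pay for the change of value function at every resampling. In several dimensions, the first task leads to separate treatments of singular and non-singular closed loops.

### Contributions

**1)** We prove the main theorem of Kargin et al. (2022) for the unmodified algorithm. The proof needs no probability of optimism, no policy-switching term, no Taylor expansion and no stabilizing neighborhood. It uses only the Riccati equation and standard probability inequalities.

**2)** One argument covers both cases of that theorem, with polynomial dimension dependence in each (Table 1). This answers the question about singular closed loops raised in the conclusion of their paper.

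**Table 1:** Guarantees for TSAC with $n$ states and $d$ inputs, for large $T$.

| Work | Optimal closed loop | Exploration length | Regret, up to logarithms |
|---|---|---|---|
| Kargin et al. (2022) | Any | $\omega(\sqrt T\log T)$ | $(n+d)^{n+d}\sqrt T$ |
| Kargin et al. (2022) | Non-singular | $\omega(\log T)$ | $\mathrm{poly}(n,d)\sqrt T$ |
| **This work** | Any | From order $\log T$ to $\tilde O(\sqrt T)$ | $\mathrm{poly}(n,d)\sqrt T$ |

## 2 Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_V=\|V^{1/2}X\|_F$. Throughout,
$$m=n+d,\qquad 0<\delta<1/10,\qquad L=\log(T/\delta).$$
The letter $C\ge1$ denotes a constant that may change from line to line. It is bounded by a polynomial in the parameters $\kappa,\gamma^{-1},S,\bar\alpha,\underline\alpha^{-1},\sigma_w^{\pm1},r^{-1},\mu_0$ introduced below. It does not otherwise depend on $n,d,T$ or $\delta$.

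### 2.1 Setting

The state $x_t\in\mathbb R^n$ starts at $x_0=0$ and is driven by inputs $u_t\in\mathbb R^d$:
$$x_{t+1}=A_*x_t+B_*u_t+w_t=\Theta_*^\top z_t+w_t,\qquad \Theta_*^\top=[A_*\;B_*],\quad z_t=\begin{bmatrix}x_t\\u_t\end{bmatrix}.\tag{1}$$
The cost is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$, where $Q$ and $R$ are known and $0\prec\underline\alpha I\preceq Q,R\preceq\bar\alpha I$.

For a stabilizable model $\Theta=[A\;B]^\top$, let $P$ be the positive definite solution of the discrete algebraic Riccati equation, and put
$$G=R+B^\top PB,\qquad K=-G^{-1}B^\top PA,\qquad H=\begin{bmatrix}I\\K\end{bmatrix},\qquad M=\Theta^\top H=A+BK.$$
Thus $K$ is the optimal gain, $M$ is the optimal closed loop, and $RK+B^\top PM=0$. Decorations on $\Theta$ carry over, so $K_*=K(\Theta_*)$, $P'=P(\Theta')$, and so on. After completing the square, the Riccati equation says that for all $z=(x,u)$,
$$x^\top Qx+u^\top Ru+\|\Theta^\top z\|_P^2=\|x\|_P^2+\|u-Kx\|_G^2.\tag{2}$$

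The next two assumptions are those of Kargin et al. (2022).

**Assumption 1 (Stabilizability).** $\Theta_*$ lies in a known Borel set $\mathcal S$. Every $\Theta\in\mathcal S$ has $\|\Theta\|_F\le S$ and is $(\kappa,\gamma)$-stabilizable, where $\kappa\ge1$ and $0<\gamma\le1$. That is, $\|K\|\le\kappa$ and $M=X\Lambda X^{-1}$ with $\|\Lambda\|\le1-\gamma$ and $\|X\|\|X^{-1}\|\le\kappa$.

**Assumption 2 (Noise).** The $w_t$ are i.i.d. $\mathcal N(0,\sigma_w^2I)$ with $\sigma_w>0$ known, and $w_t$ is independent of the history up to and including $u_t$.

On $\mathcal S$ we have $\|M^j\|\le\kappa(1-\gamma)^j$ and $P=\sum_{j\ge0}(M^j)^\top(Q+K^\top RK)M^j$. Hence $H,M,P,G$ and $G^{-1}$ all have norm at most $C$.

### 2.2 Finite-Time Adaptive Control Problem

The optimal average cost is $J_*=\sigma_w^2\operatorname{tr}P_*$. The agent does not know $\Theta_*$, and its regret is $R_T=\sum_{t=0}^T(c_t-J_*)$.

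### 2.3 Learning the System Dynamics

Regularized least squares gives
$$V_t=\mu I+\sum_{s<t}z_sz_s^\top,\qquad \hat\Theta_t=V_t^{-1}\sum_{s<t}z_sx_{s+1}^\top.$$
We allow any $\mu$ with $\mu_0^{-1}\le\mu\le\mu_0nL$ for a constant $\mu_0$. This includes every fixed $\mu>0$, as well as the choice of order $nL$ made by Kargin et al. With probability at least $1-\delta$ (Appendix D), for all $t$,
$$\|\hat\Theta_t-\Theta_*\|_{V_t}\le\beta_t:=\sigma_w\sqrt{2n\log\big(\det(V_t/\mu)^{1/2}/\delta\big)}+\sqrt\mu\,S.\tag{3}$$
Nothing below changes if $\delta/T$ replaces $\delta$ in $\beta_t$, as it does in their appendix.

## 3 TSAC Framework

We recall the algorithm of Kargin et al. (2022). Let $\tau$ be $2\gamma^{-1}\log(2\sqrt2\kappa)$ rounded to an integer in either direction. We use only that $2\le\tau\le C$ and $\kappa(1-\gamma)^\tau\le1/2$. *Epoch* $k$ consists of the steps $k\tau\le t<(k+1)\tau$. The integer $T_w$ is the length of the exploration phase.

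> **Algorithm 1 (TSAC).** For $k=0,1,\dots$:
>
> 1. Set $W_k=V_{k\tau}$ and $U_k=\beta_{k\tau}W_k^{-1/2}$.
> 2. Draw $\eta_k\in\mathbb R^{m\times n}$ with independent standard normal entries, and redraw until $\tilde\Theta_k=\hat\Theta_{k\tau}+U_k\eta_k$ lies in $\mathcal S$.
> 3. During epoch $k$, apply $u_t=\tilde K_kx_t+\nu_t$. Here $\nu_t\sim\mathcal N(0,2\kappa^2\sigma_w^2I)$ is drawn afresh if $t\le T_w$, and $\nu_t=0$ otherwise.

There are $N=\lfloor T/\tau\rfloor+1$ epochs. We let the last one run to its end, which does not affect $R_T$. An epoch $k<N$ is *late* if $k\tau>T_w$.

**The rejection step.** Kargin et al. compute both their tail bounds and their probability of optimism for the Gaussian before rejection. This tacitly requires that rejection not distort the sample much. We state a condition that ensures it.

**Assumption 3 (Interior point).** For some $r>0$, the set $\mathcal S$ contains the Frobenius ball of radius $r$ around $\Theta_*$.

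Some such condition is necessary. Appendix E gives a scalar system that satisfies Assumptions 1 and 2, with the largest permitted $\mathcal S$, which TSAC never stabilizes.

We use Assumption 3 only to bound acceptance probabilities from below. Without it, the same proof gives our regret bound on the event that all acceptance probabilities are at least a fixed $p>0$, with $1/p$ replacing $1/r$ in the constants.

## 4 Theoretical Analysis

Our main result is the following.

**Theorem 1 (Regret of TSAC).** *Under Assumptions 1–3 there is a constant $C_1$, of the same kind as $C$, with the following property. If $T\ge C_1^{\tau m}L^{10}$ and $C_1m^4L\le T_w\le T$, then with probability at least $1-10\delta$,*
$$R_T\le Cm^4L^2\,T_w+Cm^{10}L^4\sqrt T.$$

The constant $C_1$ is chosen last, and no $C$ depends on it. We have not optimized the exponents. The threshold on $T$ is exponential in $m$. The polynomial bound of Kargin et al. likewise needs $\sqrt T$ to absorb a term of order $m^m$.

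**Corollary 2 (Main theorem of Kargin et al., strengthened).** *Under the same assumptions, let $T_0=2C_1m^4\log(1/\delta)$. For a constant $c>0$, take either*
$$T_w=\max\big(T_0,\;c(\sqrt T\log T)^{1+o(1)}\big)\qquad\text{or}\qquad T_w=\max\big(T_0,\;c(\log T)^{1+o(1)}\big).$$
*Then for large enough $T$, with probability at least $1-10\delta$, $R_T=\tilde O\big(\mathrm{poly}(n,d)\sqrt{T\log(1/\delta)}\big)$, whether or not $A_*+B_*K_*$ is singular.*

*Proof.* As in Appendix F.6 of their paper, the $o(1)$ terms are understood so that both schedules are $\omega(\log T)$ and $\tilde O(\sqrt T)$. So Theorem 1 applies for large $T$, and $L\le2\log T$ once $T\ge1/\delta$. ∎

We measure regret with the value function of the true system. Apply (2) to $\Theta_*$, expand $\|x_{t+1}\|_{P_*}^2$ using (1), and telescope from $x_0=0$. Dropping the term $-\|x_{T+1}\|_{P_*}^2$ leaves
$$R_T\le\underbrace{\sum_{t=0}^T\|u_t-K_*x_t\|_{G_*}^2}_{R_T^{\rm ctrl}}+\underbrace{\sum_{t=0}^T\big(2w_t^\top P_*\Theta_*^\top z_t+\|w_t\|_{P_*}^2-J_*\big)}_{R_T^{\rm mart}}.\tag{4}$$
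The second sum is a martingale. The main task is therefore to bound $\sum_k\|\tilde K_k-K_*\|^2$.

### 4.1 Prior Work on TS-based Adaptive Control and Challenges

Kargin et al. (2022) split the regret into five terms. To bound the probability of optimism, they pass through two surrogate sets, a second-order expansion, a bound on a condition number, and the asymptotics of a chi-squared integral. They also import a stabilizing neighborhood from Lale et al. (2022), state bounds from Abbasi-Yadkori and Szepesvári (2011), and bounds on the fluctuation of $P(\tilde\Theta_k)$ from Abeille and Lazaric (2018). We use none of these results.

Several of our ideas do have earlier sources.

- Decomposition (4) is classical.
- Abeille, Janz and Pike-Burke (2025) analyze TS without forced optimism in smooth, strongly convex linear bandits. They also vary the sample along a single direction, and their work is the closest in spirit to Section 5.
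- Lemma 7(b) is a finite-difference counterpart of the gain derivative in the lower bound of Simchowitz and Foster (2020). The underlying phenomenon goes back to Polderman (1986).
- Faradonbeh et al. (2020) and Vignola et al. (2026) control errors in the gain by closed-loop prediction errors, under identifiability conditions that we do not assume.
- Our state bound keeps the split into well-predicted and exceptional steps from Abbasi-Yadkori and Szepesvári (2011). It replaces their subspace construction by a count of determinant jumps.
- Abeille and Lazaric (2018) use the process noise to pass from $H$ to $z_t$, as we do in Lemma 5. Lemma 4 is a standard excitation argument (cf. Cohen et al., 2019).

### 4.2 Details of the Analysis

From now on the hypotheses of Theorem 1 are in force. The appendix defines an event $E$ of probability at least $1-3\delta$, together with radii $\bar\beta=Cm\sqrt L$ and $\upsilon=Cm^2L$.

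The first lemma bounds the state without showing that any sampled controller stabilizes the true system. Each controller stabilizes its own model. So the state can grow only when that model predicts badly, and then $\det V_t$ jumps.

**Lemma 3 (Bounded states).** *On $E$, the following hold for all $t<N\tau$ and $k<N$.*

*(i) $\|z_t\|\le T^{1/5}$, $\ \|W_N\|\le\min(1,\mu)T^2$, $\ \beta_{k\tau}\le\bar\beta$, and $\|\tilde\Theta_k-\Theta_*\|_{W_k}\le\upsilon$.*

*(ii) $\|z_t\|\le C\upsilon$, except at no more than $CmL^2$ steps.*

The exploration noise is needed only for the next lemma.

**Lemma 4 (Excitation).** *On an event $E'\subseteq E$ of probability at least $1-4\delta$, every late epoch has $W_k\succeq(T_w/C)I$.*

Define the *width* of the controller of $\Theta$ in epoch $k$ by
$$g_k(\Theta)=\|W_k^{-1/2}H(\Theta)\|.$$
By Lemma 3(i) and Lemma 7(a) below, on $E$,
$$\|\tilde K_k-K_*\|^2\le C\upsilon\big(g_k(\tilde\Theta_k)+g_k(\Theta_*)\big).\tag{5}$$
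The first width belongs to the controller being played, so the usual determinant argument bounds its sum of squares. The second belongs to a controller that the agent does not know. Section 5 bounds it by the expectation of the first, which gives the following.

**Lemma 5 (Sum of widths).** *On an event $E''\subseteq E'$ of probability at least $1-6\delta$,*
$$\sum_{k\ \rm late}\big(g_k(\tilde\Theta_k)^2+g_k(\Theta_*)^2\big)\le Cm^7L.$$

Theorem 1 follows from (4), (5) and the Cauchy–Schwarz inequality. The details are in Appendix C.

## 5 Proof that Sampling Explores the Optimal Controller

This section proves the main step, which concerns a single draw. It uses only Assumption 1.

**Theorem 6 (Comparison of widths).** *There is a constant $C_0$, of the same kind as $C$, with the following property. Let $U\succ0$ and $\hat\Theta$ satisfy $\|U^{-1}(\Theta_*-\hat\Theta)\|_F\le1$, and let $\eta$ be a standard Gaussian $m\times n$ matrix. Suppose that*
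$$\mathbb P(\hat\Theta+U\eta\in\mathcal S)\ge p>0\qquad\text{and}\qquad\|U\|\le\frac p{C_0m}.$$
*If $\tilde\Theta$ is $\hat\Theta+U\eta$ conditioned to lie in $\mathcal S$, then*
$$\|UH_*\|\le Cm^3p^{-2}\;\mathbb E\|UH(\tilde\Theta)\|.$$

The idea is that one matrix, $PM$, governs how the gain responds to changes in $B$. If $PM$ is small, the sampled gain is already close to $K_*$. If it is large, the sampled gains are spread out and cannot all have small width.

### 5.1 Comparing Two Models

**Lemma 7 (Two Riccati equations).** *Let $\Theta,\Theta'\in\mathcal S$, $\Delta=\Theta'-\Theta$ and $\varepsilon=\|\Delta^\top H\|+\|\Delta^\top H'\|$. Then*

*(a) $\|K'-K\|^2\le C\varepsilon$;*

*(b) $\|G'(K'-K)+(B'-B)^\top PM\|\le C\varepsilon$.*

*Proof.* Let $D=K'-K$. Put $u=K'x$ in (2) for both models and subtract:
$$P'-P=M'^\top(P'-P)M'+D^\top GD+F,\qquad F=M'^\top PM'-(\Theta^\top H')^\top P(\Theta^\top H').$$
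Since $M'-\Theta^\top H'=\Delta^\top H'$, we have $\|F\|\le C\varepsilon$. Iterating gives
$$P'-P=\sum_{j\ge0}(M'^j)^\top(D^\top GD+F)M'^j\succeq\underline\alpha D^\top D-C\varepsilon I.$$
Exchanging the two models gives $P'-P\preceq C\varepsilon I$. Together these prove (a) and $\|P'-P\|\le C\varepsilon$.

Next, $G'K'=-B'^\top P'A'$ and $RK=-B^\top PM$ give
$$G'D=-RK-B'^\top P'(A'+B'K)=B^\top PM-B'^\top P'(M+\Delta^\top H).$$
So the matrix in (b) equals $B'^\top(P-P')M-B'^\top P'\Delta^\top H$, whose norm is at most $C\varepsilon$. ∎

### 5.2 Choosing $n+1$ Typical Models

We now prove Theorem 6. Write $h(\Theta)=\|UH(\Theta)\|$, $h_*=h(\Theta_*)$ and $\bar h=\mathbb E\,h(\tilde\Theta)$. Let $U_B$ consist of the last $d$ columns of $U$, so that for any two models
$$U(H'-H)=U_B(K'-K).\tag{6}$$
Put $\omega=\|U_B\|\le p/(C_0m)\le1$. Choose a unit vector $\xi\in\mathbb R^m$ for which $b=U_B^\top\xi$ has norm $\omega$.

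Let $\Omega$ be the set of $\eta$ satisfying
$$\hat\Theta+U\eta\in\mathcal S,\qquad h(\hat\Theta+U\eta)\le4\bar h,\qquad\|\eta\|_F\le2m/p.$$
By Markov's inequality, its Gaussian measure is at least $3p/4-p^2/4\ge p/2$.

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. For each $i$, discard the lines in direction $\xi e_i^\top$ that meet $\Omega$ in a set of length at most $p/n$. The standard normal density is below $0.4$, so by Fubini's theorem this removes from $\Omega$ a measure of at most $0.4p/n$ for each $i$.

Some $\eta\in\Omega$ therefore survives all $n$ removals. For each $i$ it has a partner $\eta+s_i\xi e_i^\top\in\Omega$ with $|s_i|\ge p/(2n)$. Fix the models
$$\Theta=\hat\Theta+U\eta,\qquad\Theta_i=\Theta+s_iU\xi e_i^\top\quad(i=1,\dots,n).$$
All of them lie in $\mathcal S$ and have $h\le4\bar h$.

### 5.3 Sensitivity of the Gain

Apply Lemma 7(b) to the pair $(\Theta,\Theta_i)$. Here $\Delta^\top=s_ie_i\xi^\top U$, so $\varepsilon\le8|s_i|\bar h$ and $(B_i-B)^\top=s_ibe_i^\top$. Multiplying on the left by $b^\top G_i^{-1}$, whose norm is at most $C$, gives
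$$\big\|b^\top(K_i-K)+s_i\,(b^\top G_i^{-1}b)\,e_i^\top PM\big\|\le C|s_i|\bar h.$$
By (6), the first term equals $\xi^\top U(H_i-H)$, so its norm is at most $8\bar h$. Also $b^\top G_i^{-1}b\ge\omega^2/C$. Hence
$$\omega^2\|e_i^\top PM\|\le C(1+|s_i|^{-1})\bar h\le Cn\bar h/p.$$
Summing over the rows of $PM$,
$$\omega^2\|PM\|\le Cn^2\bar h/p.\tag{7}$$

### 5.4 Final Bound

Now apply Lemma 7(b) to the pair $(\Theta,\Theta_*)$. Here $\Delta=UZ$ with $\|Z\|_F\le1+2m/p\le3m/p$. So $\varepsilon\le(3m/p)(4\bar h+h_*)$ and $\|B_*-B\|\le3m\omega/p$, which gives
$$\|K_*-K\|\le\frac{Cm}p\big(\omega\|PM\|+\bar h+h_*\big).$$
Using (6), then (7) and $m\omega/p\le1/C_0$,
$$h_*\le4\bar h+\omega\|K_*-K\|\le4\bar h+\frac{Cm^3}{p^2}\bar h+\frac C{C_0}(\bar h+h_*).$$
The constant $C$ does not depend on $C_0\ge1$. Take $C_0=2C$ and move $h_*/2$ to the left. This proves Theorem 6. ∎

## 6 Conclusion and Future Directions

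The regret bound for TSAC reduces to a comparison between the widths of the optimal and sampled controllers. That comparison follows from subtracting two Riccati equations. The matrix $PM$ is bounded but never inverted, so the rank of the optimal closed loop plays no role.

Two questions remain. Our power of $n+d$ is far above the optimal one (Simchowitz and Foster, 2020), and we do not know the true dimension dependence of TS. Also, the injected noise serves only to make $\|U_k\|$ small. It would be useful to know whether the same bound holds with $T_w=0$.

# Appendix

Appendices A and B prove Lemmas 3 and 4. Appendix C proves Lemma 5 and Theorem 1. Appendix D lists the standard facts (F1)–(F4), and Appendix E contains the example about the rejection step. We first set up the good event.

Let $\mathcal G_k$ be the history up to $x_{k\tau}$, just before $\tilde\Theta_k$ is drawn. Let $\mathcal G_k'$ also include $\tilde\Theta_k$ and $u_{k\tau}$. Since $\tau\ge2$, step $k\tau+1$ lies in epoch $k$, and $z_{k\tau+1}$ is $\mathcal G_{k+1}$-measurable.

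**Acceptance probabilities.** Let $p_k$ be the probability, given $\mathcal G_k$, that one draw in epoch $k$ is accepted. When (3) holds, $\Theta_*=\hat\Theta_{k\tau}+U_k\eta_*$ with $\|\eta_*\|_F\le1$. Assumption 3 then gives
$$p_k\ge T^{-nm}\ \text{ if }\ \|U_k\|\le\frac{rT}{10m},\qquad\quad p_k\ge\frac34\ \text{ if }\ \|U_k\|\le\frac r{3m}.\tag{8}$$
In the first case, a draw is accepted if each entry is within $10/T$ of the corresponding entry of $\eta_*$. Each entry does this with probability at least $1/T$, because the normal density exceeds $1/20$ on $[-2,2]$. In the second case, a draw is accepted if $\|\eta\|_F\le2m$, and Markov's inequality applies.

**The event $E$.** Fix $\bar\beta=Cm\sqrt L$ large enough that $\bar\beta\ge6\kappa\sigma_w\sqrt{mL}$, and that $\beta_t\le\bar\beta$ whenever $\det(V_t/\mu)\le T^{2m}$. Put $\upsilon=5m\sqrt L\,\bar\beta$. Let $E$ be the event on which

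- (3) holds for all $t$;
- $\|w_t\|,\|\nu_t\|\le\bar\beta$ for all $t<N\tau$;
- the accepted draw has $\|\eta_k\|_F\le4m\sqrt L$ in every epoch $k<N$ with $p_k\ge T^{-nm}$.

Each condition fails with probability at most $\delta$. For the second, use (F1) with $s=4\sqrt{mL}$ and a union bound over at most $4T$ vectors. For the third, (F1) bounds the conditional failure probability in one epoch by $T^{nm}2^{nm/2}e^{-4m^2L}\le\delta/T$.

## A Boundedness of State, Proof of Lemma 3

Work on $E$. Let $y_j=\|x_{j\tau}\|$ and $q_j=\det W_{j+1}/\det W_j\ge1$. For $t$ in epoch $j$ we have $W_{j+1}\succeq W_j+z_tz_t^\top$, so
$$1+\|z_t\|_{W_j^{-1}}^2\le q_j.\tag{9}$$

We use two bounds for the steps $t$ of epoch $j$. The first always holds. Since $\|x_{t+1}\|$ and $\|z_t\|$ are at most $C(\|x_t\|+\upsilon)$,
$$y_{j+1},\ \|z_t\|\le\Gamma(y_j+\upsilon),\qquad\Gamma=C^\tau.\tag{10}$$
The second holds when $\|\tilde\Theta_j-\Theta_*\|_{W_j}\le\upsilon$. Write
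$$x_{t+1}=\tilde M_jx_t+\big[\tilde B_j\nu_t+w_t+(\Theta_*-\tilde\Theta_j)^\top z_t\big].$$
By (9), the bracket has norm at most $C\upsilon\sqrt{q_j}$. Since $\|\tilde M_j^i\|\le\kappa(1-\gamma)^i$ and $\kappa(1-\gamma)^\tau\le1/2$,
$$y_{j+1}\le\tfrac12y_j+C\upsilon\sqrt{q_j},\qquad\|z_t\|\le C(y_j+\upsilon\sqrt{q_j}).\tag{11}$$

**Part (i).** We use induction on $k$. Suppose $\|z_t\|\le T^{1/5}$ for all $t<k\tau$. Then
$$\|W_k\|\le\mu+2T^{7/5}\le\min(1,\mu)T^2,\qquad\text{so}\qquad\prod_{j<k}q_j=\det(W_k/\mu)\le T^{2m}.$$
For every epoch $j\le k$ this gives $\beta_{j\tau}\le\bar\beta$, and hence $\|U_j\|\le\bar\beta\sqrt{\mu_0}\le rT/(10m)$. By (8) and the definition of $E$,
$$\|\tilde\Theta_j-\Theta_*\|_{W_j}\le\bar\beta(1+4m\sqrt L)\le\upsilon.$$
So (11) holds in these epochs.

At most $10m$ indices $j<k$ have $q_j>T^{1/5}$. Consider $\max(y_j,\,2C\upsilon T^{1/10})$, with $C$ as in (11). At those indices it grows by a factor of at most $2\Gamma$, by (10). At all other indices it does not grow, by (11). Starting from $y_0=0$ and applying (10) once more in epoch $k$, we find that throughout that epoch
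$$\|z_t\|\le(2\Gamma)^{10m+1}\cdot2C\upsilon T^{1/10}\le T^{1/5}.$$
The last inequality holds because $T\ge C_1^{\tau m}L^{10}$. This closes the induction and proves (i).

**Part (ii).** Since $\prod_{j<N}q_j\le T^{2m}$, at most $3mL$ epochs have $q_j>2$. Mark each of them together with the $\lceil L\rceil$ epochs that follow it. The marked epochs contain at most $CmL^2$ steps.

If epoch $k$ is unmarked, iterate (11) from epoch $\max(0,k-\lceil L\rceil)$. This gives $y_k\le2^{-L}T^{1/5}+C\upsilon\le C\upsilon$. By (11) again, $\|z_t\|\le C\upsilon$ throughout epoch $k$. ∎

## B Excitation, Proof of Lemma 4

Fix a unit vector $v=(v_x,v_u)\in\mathbb R^n\times\mathbb R^d$. At least $T_w/\tau$ epochs have $k\tau+1\le T_w$. In each of them, given $\mathcal G_k'$, the variable $v^\top z_{k\tau+1}$ is Gaussian with variance
$$\sigma_w^2\big(\|v_x+\tilde K_k^\top v_u\|^2+2\kappa^2\|v_u\|^2\big)\ge\sigma_w^2/2.$$
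The inequality follows from $1=\|v\|^2\le2\|v_x+\tilde K_k^\top v_u\|^2+3\kappa^2\|v_u\|^2$.

By (F2), $|v^\top z_{k\tau+1}|\ge\sigma_w/3$ with conditional probability at least $1/2$. By (F3), except with probability $e^{-3mL}$, this happens in at least $T_w/(4\tau)-3mL\ge T_w/(8\tau)$ of these epochs. In that case
$$\|v\|_{V_{T_w+1}}\ge\sigma_w\sqrt{T_w/(72\tau)}\ge2.$$

Take a union bound over a $(1/T)$-net of the unit sphere with at most $(3T)^m$ points. The total failure probability is at most $\delta$. On $E$ we have $\|V_{T_w+1}\|\le T^2$, so passing from the net to the sphere changes $\|v\|_{V_{T_w+1}}$ by at most $1$. Hence $W_k\succeq V_{T_w+1}\succeq\frac{\sigma_w^2T_w}{288\tau}I$ in every late epoch. ∎

## C Regret Analysis

### C.1 Proof of Lemma 5

For a late epoch $k$, let $Y_k=\min\big(1,\|z_{k\tau+1}\|_{W_k^{-1}}^2\big)$. Since $\min(1,s)\le2\log(1+s)$, inequality (9) gives, on $E$,
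$$\sum_{k\ \rm late}Y_k\le2\sum_{k<N}\log q_k\le4mL.$$

Given $\mathcal G_k'$, the vector $W_k^{-1/2}z_{k\tau+1}=W_k^{-1/2}\tilde H_kx_{k\tau+1}$ is Gaussian. Its standard deviation in its top direction is $\sigma_wg_k(\tilde\Theta_k)$. Since $g_k^2\le\mu_0(1+\kappa^2)$ on $\mathcal S$, (F2) yields
$$\mathbb E[Y_k\mid\mathcal G_k']\ge\tfrac12\min\big(1,\sigma_w^2g_k(\tilde\Theta_k)^2/4\big)\ge g_k(\tilde\Theta_k)^2/C.\tag{12}$$

On $E'$, Lemmas 3 and 4 give $\|U_k\|^2\le C\bar\beta^2/T_w\le C/(C_1m^2)$. For $C_1$ large, (8) then gives $p_k\ge3/4$, and the hypotheses of Theorem 6 hold for $(\hat\Theta_{k\tau},U_k)$ with $p=3/4$. These hypotheses are $\mathcal G_k$-measurable, so the theorem applies to the law of $\tilde\Theta_k$ given $\mathcal G_k$. Divide its conclusion by $\beta_{k\tau}$, then use Jensen's inequality and (12):
$$g_k(\Theta_*)^2\le Cm^6\,\mathbb E[g_k(\tilde\Theta_k)^2\mid\mathcal G_k]\le Cm^6\,\mathbb E[Y_k\mid\mathcal G_k].\tag{13}$$

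Finally, apply (F3) to $(Y_k)$ with $s=L$, once for each of the filtrations $(\mathcal G_k)$ and $(\mathcal G_k')$. On $E'$, outside an event of probability $2\delta$, both sums of conditional expectations are at most $8mL+2L$. Summing (12) and (13) proves the lemma. ∎

### C.2 Proof of Theorem 1

Work on $E''$. We bound the two terms of (4).

**Bounding $R_T^{\rm ctrl}$.** Every summand is at most $C\|z_t\|^2$. The exceptional steps of Lemma 3(ii) therefore contribute at most $CmL^2T^{2/5}$. The other steps outside late epochs contribute at most $C\upsilon^2(T_w+\tau)$.

At every remaining step, $u_t-K_*x_t=(\tilde K_k-K_*)x_t$ and $\|x_t\|\le C\upsilon$. By (5), Cauchy–Schwarz and Lemma 5, these steps contribute at most
$$C\upsilon^2\sum_{k\ \rm late}\|\tilde K_k-K_*\|^2\le C\upsilon^3\sum_{k\ \rm late}\big(g_k(\tilde\Theta_k)+g_k(\Theta_*)\big)\le C\upsilon^3\sqrt{Tm^7L}.$$

**Bounding $R_T^{\rm mart}$.** Put $f_t=2P_*\Theta_*^\top z_t$ and $\lambda=T^{-1/2}$. The variable $\exp\sum_{t\le T}\big(\lambda w_t^\top f_t-\lambda^2\sigma_w^2\|f_t\|^2/2\big)$ has mean one. Lemma 3 gives $\sum_{t\le T}\|f_t\|^2\le C\upsilon^2T$ on $E$. So by Markov's inequality, outside an event of probability $\delta$,
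$$\sum_{t\le T}w_t^\top f_t\le\frac{\lambda\sigma_w^2}2\sum_{t\le T}\|f_t\|^2+\frac L\lambda\le C\upsilon^2\sqrt T.$$
By (F4), outside another event of probability $\delta$,
$$\sum_{t\le T}\big(\|w_t\|_{P_*}^2-J_*\big)\le C\big(\sqrt{nTL}+L\big).$$

Add these bounds and substitute $\upsilon=Cm^2L$. With probability at least $1-8\delta$, we obtain $R_T\le Cm^4L^2T_w+Cm^{10}L^4\sqrt T$. ∎

## D Technical Facts

**(F1)** A standard Gaussian vector $\zeta\in\mathbb R^j$ satisfies $\mathbb P(\|\zeta\|>s)\le2^{j/2}e^{-s^2/4}$. This follows from $\mathbb Ee^{\|\zeta\|^2/4}=2^{j/2}$.

**(F2)** A real Gaussian variable $X$ with standard deviation $s>0$ and any mean satisfies $\mathbb P(|X|\ge s/2)\ge1/2$. Indeed, its density is below $0.4/s$.

**(F3)** Let $(\mathcal F_k)$ be a filtration, and let $Y_k\in[0,1]$ be finitely many variables with $Y_k$ measurable with respect to $\mathcal F_{k+1}$. With probability at least $1-e^{-s}$,
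$$\sum_k\mathbb E[Y_k\mid\mathcal F_k]\le2\sum_kY_k+2s.$$
Indeed, $e^{-y}\le1-y/2$ on $[0,1]$, so $\exp\sum_k\big(\tfrac12\mathbb E[Y_k\mid\mathcal F_k]-Y_k\big)$ has mean at most one.

**(F4)** (Laurent and Massart, 2000, Lemma 1.) For a standard Gaussian vector $\zeta$ and a fixed $\Sigma\succeq0$, with probability at least $1-e^{-s}$,
$$\zeta^\top\Sigma\zeta-\operatorname{tr}\Sigma\le2\|\Sigma\|_F\sqrt s+2\|\Sigma\|s.$$

**Proof of (3).** This is the method of mixtures of Abbasi-Yadkori, Pál and Szepesvári (2011). Let $Z_t=\sum_{s<t}z_sw_s^\top$. For fixed $\Lambda\in\mathbb R^{m\times n}$, the process $\exp\sum_{s<t}\big(w_s^\top\Lambda^\top z_s/\sigma_w-\|\Lambda^\top z_s\|^2/2\big)$ is a martingale with mean one. Averaging over $\Lambda$ with independent $\mathcal N(0,1/\mu)$ entries gives the martingale
$$\det(V_t/\mu)^{-n/2}\exp\big(\|Z_t\|_{V_t^{-1}}^2/(2\sigma_w^2)\big).$$
By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$. Now use $\hat\Theta_t-\Theta_*=V_t^{-1}(Z_t-\mu\Theta_*)$. ∎

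## E A Condition on the Rejection Step Is Necessary

This example is not used in the proof. Take $n=d=1$, $Q=1$, $R=7$ and $(A_*,B_*)=(2,1)$. For a stabilizable scalar model $(a,b)$ with $a\ne0$, the Riccati equation gives
$$|M|+\frac1{|M|}=\frac{1+a^2+b^2/7}{|a|}.$$
In particular, $M_*\in(0,1)$ satisfies $M_*+1/M_*=18/7$.

Set $S=\sqrt5$, $\gamma=1-M_*$ and $\kappa=|K_*|=2-M_*$. Let $\mathcal S$ consist of all $(\kappa,\gamma)$-stabilizable models of norm at most $S$. It contains $\Theta_*$, so Assumption 1 holds. It also contains a neighborhood of the origin, so the sampler terminates.

Let $(a,b)\in\mathcal S$. From $|M|\le M_*$ and $b^2\le5-a^2$ we get $(|a|-1)(|a|-2)\ge0$. If $|a|\ge2$, then $|b|\le1$ and
$$|a|-M_*\le|bK|\le(2-M_*)|b|,$$
which forces $|a|=2$ and $|b|=1$. These four points have Gaussian measure zero, so almost surely every sample has $|a|\le1$.

For such a sample, the Riccati equation gives $7K^2\le GK^2=1+(a^2-1)P\le1$. The true closed loop $2+\tilde K_k$ thus exceeds $1.6$ in every epoch, and the state and the regret grow exponentially. So Assumptions 1 and 2 alone do not imply sublinear regret for TSAC.
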